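\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\Bad}{\mathsf{Bad}}

\title{\textbf{A uniform estimate for the probability\\ of generating a primitive matrix}}
\author{Claude}
\date{Autonomous unpublished manuscript}

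\begin{document}
\maketitle

\begin{abstract}
Let $\bA$ be a $k\times n$ primitive integer matrix, let $k<m<n$, and let $\lambda\ge2$. We append to $\bA$ another $m-k$ rows whose entries are independent and uniform on $\{0,\ldots,\lambda-1\}$. We prove that the resulting matrix is primitive with probability
\[
\prod_{t=n-m+1}^{n-k}\frac1{\zeta(t)}+O\Bigl(\min\bigl\{\lambda^{-2/3},e^{-c\sqrt{n-k}}\bigr\}+L\lambda^{-\max\{n-m,\,c(n-k)\}}\Bigr),
\]
where $L=n\log_\lambda(\sqrt n\max\{\norm{\bA},\lambda\})$ and all constants are absolute. Chen, Feng, Liu and Wu gave a constant lower bound for $m\le n-4$ and $\lambda\ge\max\{\norm{\bA},3(n-3)^{2/5}\}$, and left the cases $n-3\le m\le n-1$ open. Our estimate includes these cases. If $n-k$ is at least a large multiple of $\log n$, the error is small already for $\lambda=2$, and for entries of $\bA$ as large as $\exp(\lambda^{c'(n-k)})$. This limit on the entries is optimal apart from the constant $c'$. We also obtain smaller output in fast unimodular matrix completion.
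\end{abstract}

\section{Introduction}

An integer matrix with no more rows than columns is \emph{primitive} if its maximal minors have greatest common divisor one. Equivalently, its rows are linearly independent modulo every prime. The square primitive matrices are the \emph{unimodular} ones, and a matrix is primitive exactly when it can be completed to a unimodular matrix by adding rows.

Fix a primitive matrix $\bA\in\ZZ^{k\times n}$ and integers $\lambda\ge2$ and $0\le s\le n-k-2$. Put $\Lambda=\{0,1,\ldots,\lambda-1\}$. Let $\bB$ be the $(n-s-1)\times n$ matrix whose first $k$ rows are those of $\bA$ and whose other entries are independent and uniform on $\Lambda$. This paper is concerned with
\[
P:=\Pr[\bB\text{ is primitive}].
\]
We write $\norm{\bA}$ for the largest absolute value of an entry of $\bA$. The case $k=0$ is allowed, with $\norm{\bA}=0$. For $\norm{\bA}\le\lambda$, the main theorem of Chen, Feng, Liu and Wu \cite{CFLW} states that
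\begin{equation}\label{eq:old}
P\ge1-4\Bigl(\frac23\Bigr)^{s+1}\Bigl(1-\Bigl(\frac23\Bigr)^{n-k-s-1}\Bigr)-\frac{2(n-s)^2}{\lambda^{s+2}}\Bigl(1-\frac1{\lambda^{n-k-s-1}}\Bigr).
\end{equation}
For $s\le2$ the right side is negative as soon as five rows are appended, and a useful bound for these $s$ is posed as an open problem in \cite{CFLW}. For any $s$, the right side can be positive only if $\lambda^{s+2}>(n-s)^2$.

\subsection{Main results}

We estimate $P$ from both sides, for every $s\ge0$ and without assuming $\norm{\bA}\le\lambda$. Put
\[
d:=n-k,\qquad Z:=\prod_{t=s+2}^{d}\frac1{\zeta(t)},\qquad L:=n\log_\lambda\bigl(\sqrt n\,\max\{\norm{\bA},\lambda\}\bigr).
\]
We always have $Z>\prod_{t\ge2}\zeta(t)^{-1}>0.4357$. If $\norm{\bA}\le\lambda$, then $L=n(1+\frac12\log_\lambda n)$.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that for every primitive $\bA\in\ZZ^{k\times n}$ and all integers $\lambda\ge2$ and $0\le s\le d-2$,
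\begin{equation}\label{eq:main}
|P-Z|\le C\Bigl(\min\bigl\{\lambda^{-2/3},\,e^{-c\sqrt d}\bigr\}+\frac{L}{\lambda^{\max\{s+1,\,cd\}}}\Bigr).
\end{equation}
\end{thm}

The main point is the exponent $cd$ in the last term, which is present even for $s=0$. It shows that $P-Z\to0$ whenever $d\to\infty$ and $L\le\lambda^{cd/2}$. Thus $\lambda$ may stay equal to $2$ while $n$ grows exponentially in $d$ and $\norm{\bA}$ grows doubly exponentially in $d$.

The constant $c$ that we obtain is very small. The next theorem is better suited to numerical use.

\begin{thm}\label{thm:explicit}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:explicit}
Z-\frac7{\lambda^{2/3}}-\frac{3L}{\lambda^{s+1}}\le P\le Z+\frac7{\lambda^{2/3}},
\end{equation}
and also
\begin{equation}\label{eq:larges}
P\ge1-2\Bigl(\frac23\Bigr)^{s+1}-\frac1{2^s}-\frac{3L}{\lambda^{s+1}}.
\end{equation}
\end{thm}

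The quantity $L$ depends on both $\norm{\bA}$ and $n$. Neither dependence can be removed.

\begin{thm}\label{thm:sharp}
Let $\lambda\ge2$.
\begin{enumerate}
\item[(a)] For all $k\ge1$ and $d\ge2$ there is a primitive $\bA\in\ZZ^{k\times(k+d)}$ with $\log_\lambda\norm{\bA}=O(d\lambda^{d+1})$ such that $P=0$ for every $0\le s\le d-2$.
\item[(b)] For every $\varepsilon>0$ there are an integer $n$ and a primitive $\bA\in\{0,\pm1\}^{(n-2)\times n}$ such that $P<\varepsilon$ for $s=0$.
\end{enumerate}
\end{thm}

Part (a) with $k=1$ shows that the exponent $cd$ in \eqref{eq:main} cannot be replaced by $(1+\varepsilon)d$. So it is optimal up to the value of $c$.

\subsection{Implications}

The first consequence is a constant lower bound in the setting of \cite{CFLW} that includes $s=0,1,2$. By Theorem~\ref{thm:sharp}(b), some condition involving $n$ is needed for $s=0$.

\begin{cor}\label{cor:const}
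There is an absolute constant $C_0$ such that the following holds whenever $\bA$ is primitive, $\lambda\ge\max\{2,\norm{\bA}\}$ and $0\le s\le n-k-2$.
\begin{enumerate}
\item[(a)] If $\lambda\ge\max\{50n,1000\}$, then $P\ge1/4$.
\item[(b)] If $n-k\ge C_0\log n$, then $P\ge0.43$.
\end{enumerate}
\end{cor}

The completion algorithm of \cite{CFLW} has to correct four random rows, and returns a unimodular matrix of norm at most $n^8\norm{\bA}$. With $s=0$ available, one correction is enough. As usual, $\omega$ denotes the exponent of matrix multiplication.

\begin{cor}\label{cor:umc}
There is a Las Vegas algorithm that completes a primitive $\bA\in\ZZ^{k\times n}$, $1\le k\le n-2$, to a unimodular matrix $\bm U$ with $\norm{\bm U}=O(n^2(\norm{\bA}+n))$, in an expected number of $O(n^{\omega+\varepsilon}\log^{1+\varepsilon}(2\norm{\bA}))$ bit operations. If $n-k\ge C_0\log n$, then $\norm{\bm U}=O(n^2\norm{\bA})$.
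\end{cor}

\subsection{Techniques}

We call a matrix \emph{deficient at} a prime $p$ if its rows are linearly dependent over $\FF_p$. Like Eberly, Giesbrecht and Villard \cite{EGV} and Chen et al.\ \cite{CFLW}, we treat small and large primes separately. The small primes give the main term through M\"obius inversion, applied one row at a time as in \cite{EW}. For the large primes in Theorem~\ref{thm:explicit}, we expose only part of a row and obtain a short list of primes that can still cause a failure. This is the idea behind Ekedahl's sieve \cite{Ekedahl,Poonen}; see also \cite{EGV,NW}.

Theorem~\ref{thm:main} rests on the swapping method of Kahn, Koml\'os and Szemer\'edi \cite{KKS}, developed by Tao and Vu \cite{TV} and carried over to a single finite field by Maples \cite{Maples} and by Nguyen and Paquette \cite{NP}. The method bounds the probability that the columns span a structured subspace by replacing some of them with more concentrated vectors. The resulting error cannot be summed over infinitely many primes. We avoid that sum by making the replacement over the local ring $\ZZ_{(p)}$. This keeps the span modulo $p$ and does not lower the rank over $\QQ$. A matrix of full rational rank is deficient only at divisors of a nonzero minor, so all large primes together cost a factor polynomial in $L$. To get a power of $\lambda$ in the error, we use replacement vectors whose coordinates have random variances.

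The following bound of Odlyzko \cite{Odlyzko} is used throughout. It holds because, on an affine subspace of codimension $j$, some $j$ coordinates are determined by the others.

\begin{lem}\label{lem:odl}
Suppose that the coordinates of a random vector over $\FF_p$ are independent and take each value with probability at most $\gamma$. Then the vector lies in a given affine subspace of codimension $j$ with probability at most $\gamma^j$.
\end{lem}

For coordinates uniform on $\Lambda$ we may take $\gamma=\lceil\lambda/p\rceil/\lambda$. This is at most $2/(p+1)$ if $p\le\lambda$ and equals $1/\lambda$ if $p>\lambda$. In all cases it is at most $2/3$.

\subsection{Related work}

For $k=0$ and fixed $n$, the limit $P\to Z$ as $\lambda\to\infty$ is due to Elizalde and Woods \cite{EW}; see also Maze, Rosenthal and Wagner \cite{MRW}. Forst and Fukshansky \cite{FF} counted the extensions of a fixed primitive set. Recently Forst \cite{Forst} obtained the density $1/\zeta(n-k)$ for extensions by one vector from a dilated rational polytope. His error term decays faster in $\lambda$ than ours, but $\bA$ and $n$ are held fixed.

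In growing dimension, the closest result is that of Nguyen and Wood \cite{NW}. They found the limiting probability that a rectangular matrix with independent, identically distributed and polynomially bounded entries is primitive, provided the entries are not too concentrated modulo any prime. This contains the limit in Theorem~\ref{thm:main} for $k=0$ and fixed $\lambda$ and $s$. Their bound for the large primes decays polynomially in $n$. Kuhlmann, Oertel and Wengiel \cite[Theorem 3.2]{KOW} extended the limit to sparse Bernoulli perturbations of a deterministic matrix with polynomially bounded entries. These two papers allow distributions that we do not consider, but neither allows prescribed rows. Eliminating such rows produces shifts that are rational and in general far from polynomially bounded. For a fixed prime or modulus much more is known, including quantitative results and results for partially random matrices \cite{Wood,Lvov,Rajagopal}. Primitivity requires control of all primes at once. An example of Koplewitz \cite{Koplewitz} shows that the limit can fail for very large entries, and Theorem~\ref{thm:sharp}(a) is in the same spirit.

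\smallskip\noindent\textbf{Roadmap.} Section~\ref{sec:explicit} proves Theorem~\ref{thm:explicit}. Its lemmas are used again in Section~\ref{sec:main}, which proves Theorem~\ref{thm:main}. The corollaries are derived in Section~\ref{sec:umc}. Section~\ref{sec:ex} contains the examples for Theorem~\ref{thm:sharp} and the remaining questions.

\section{Proof of Theorem \ref{thm:explicit}}\label{sec:explicit}

Let $r=d-s-1$, and let $\bX$ be the $r\times n$ random part of $\bB$. Let $\bB_i$ consist of $\bA$ and the first $i$ rows of $\bX$. Whenever an index $0\le i<r$ is in use we put $t=d-i$, so that $t$ runs from $d$ down to $s+2$.

For a real number $z\ge1$, let $P_z$ be the probability that $\bB$ is deficient at no prime $p\le z$. Let $\mathcal Q_z$ be the set of squarefree positive integers with no prime factor above $z$. Let $g_i\in\mathcal Q_z$ be the product of the primes $p\le z$ at which $\bB_i$ is deficient, and let $F_i$ be the event $g_i=1$. Then $F_0$ is certain, $F_{i+1}\subseteq F_i$, and $\Pr[F_r]=P_z$. For $q\in\mathcal Q_z$ put
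\[
f_i(q)=\Pr[\,q\text{ divides }g_{i+1}\mid\bB_i\,],\qquad \delta_i(q)=\EE\bigl[\mathbf 1_{F_i}\,|f_i(q)-q^{-t}|\bigr].
\]
On $F_i$, the number $f_i(q)$ is the probability that the next row lies in the row span of $\bB_i$ modulo $q$.

\begin{lem}\label{lem:sieve}
If $1\le Q\le z\le Q^2$, then
\[
|P_z-Z|\le\frac2{\lfloor Q\rfloor}+\sum_{i=0}^{r-1}\ \sum_{q\in\mathcal Q_z,\ 1<q\le Q^2}\delta_i(q).
\]
\end{lem}

\begin{proof}
Let $\mu$ be the M\"obius function. We claim that every $g\in\mathcal Q_z$ satisfies
\[
\Bigl|\mathbf 1_{g=1}-\sum_{q\mid g,\ q\le Q}\mu(q)\Bigr|\le\#\{q: q\mid g,\ Q<q\le Q^2\}.
\]
This is clear for $g=1$. Otherwise let $p$ be the least prime factor of $g$, and pair each divisor $q$ of $g/p$ with $pq$. Only the pairs with $q\le Q<pq$ contribute to the sum. For these $pq\le Q^2$, because either $q=1$ and $p\le z$, or $p<q\le Q$. This proves the claim.

Apply it to $g_{i+1}$ and use $1/\zeta(t)=\sum_q\mu(q)q^{-t}$. Taking expectations on $F_i$ gives
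\[
\Bigl|\Pr[F_{i+1}]-\frac{\Pr[F_i]}{\zeta(t)}\Bigr|\le2\sum_{q>Q}q^{-t}+\sum_{q\in\mathcal Q_z,\ 1<q\le Q^2}\delta_i(q).
\]
Since $1/\zeta(t)\le1$, the sum of these errors over $i$ bounds $|P_z-Z|$. Finally, $\sum_{t\ge2}\sum_{q>Q}q^{-t}=1/\lfloor Q\rfloor$.
\end{proof}

\subsection[Small primes]{The case of $p\le\lambda$}

The next estimate does not depend on the size of the rows already chosen.

\begin{lem}\label{lem:local}
Let $q\in\mathcal Q_z$, $q>1$, and put $\alpha_q=\frac1q\bigl(1+\frac{q-1}\lambda\bigr)=1-\bigl(1-\frac1q\bigr)\bigl(1-\frac1\lambda\bigr)\le\frac34$. Then $\delta_i(q)\le\alpha_q^t-q^{-t}$.
\end{lem}

\begin{proof}
Fix $\bB_i$ such that $F_i$ holds. The quotient of $(\ZZ/q\ZZ)^n$ by the row span of $\bB_i$ has order $q^t$. Let $v_1,\ldots,v_n$ be the images of the unit vectors. Let $G_j$ be the subgroup generated by $v_1,\ldots,v_j$, and put $q_j=[G_j:G_{j-1}]$. Then $q_j$ divides $q$ and $\prod_jq_j=q^t$.

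The next row $\bx$ has image zero if and only if $\sum_{l\ge j}x_lv_l\in G_{j-1}$ for $j=n,\ldots,1$. Expose the coordinates in this order. Once the conditions with index above $j$ hold, the condition with index $j$ confines $x_j$ to exactly one class modulo $q_j$. The probability of such a class differs from $1/q_j$ by at most $(q_j-1)/(q_j\lambda)$. Hence
\[
1-\sum_j\frac{q_j-1}\lambda\le q^tf_i(q)\le\prod_j\Bigl(1+\frac{q_j-1}\lambda\Bigr).
\]
Write $q_j=q^{\theta_j}$, where $0\le\theta_j\le1$ and $\sum_j\theta_j=t$. The functions $q^\theta-1$ and $\ln(1+(q^\theta-1)/\lambda)$ are convex in $\theta$ and vanish at $0$. Therefore
\[
1-\frac{t(q-1)}\lambda\le q^tf_i(q)\le\Bigl(1+\frac{q-1}\lambda\Bigr)^t.
\]
By Bernoulli's inequality the upper deviation from $1$ is the larger one, and the lemma follows.
\end{proof}

\begin{prop}\label{prop:small1}
We have $|P_\lambda-Z|\le7\lambda^{-2/3}$.
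\end{prop}

\begin{proof}
The bound exceeds $1$ for $\lambda\le18$, so let $\lambda\ge19$. For $q\ge2$,
\[
\sum_{t\ge2}(\alpha_q^t-q^{-t})=\frac q{(q-1)(\lambda-1)}-\frac{q-1}{q\lambda}\le\frac1{\lambda-1}\Bigl(\frac1\lambda+\frac1{q-1}+\frac1q\Bigr).
\]
Lemmas~\ref{lem:sieve} and~\ref{lem:local} with $z=\lambda$ and $Q=\lambda^{2/3}\ge7$ now give
\[
|P_\lambda-Z|\le\frac2{\lfloor Q\rfloor}+\frac{\lambda^{1/3}+1+\frac83\ln\lambda}{\lambda-1}\le\Bigl(\frac{16}7+\frac{19}{18}\cdot4.4\Bigr)\lambda^{-2/3}<7\lambda^{-2/3}.
\]
Here we used $1\le0.4\lambda^{1/3}$ and $\frac83\ln\lambda\le\frac8e\lambda^{1/3}\le3\lambda^{1/3}$.
\end{proof}

\subsection[Large primes]{The case of $p>\lambda$}

By Hadamard's inequality, every minor of every possible $\bB$ has absolute value at most $\lambda^L$. So a nonzero minor has at most $L$ prime factors above $\lambda$.

\begin{prop}\label{prop:large1}
The probability that $\bB$ is deficient at some prime $p>\lambda$ is at most $3L/\lambda^{s+1}$.
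\end{prop}

\begin{proof}
All primes in this proof exceed $\lambda$. Fix $\bB_i$ and suppose that it is deficient at none of them. Put $m=k+i=n-t$. After permuting columns we may assume that the leading $m\times m$ minor $D$ of $\bB_i$ is nonzero, with $D=1$ if $m=0$. Let $\bx$ be the next row. By Lemma~\ref{lem:odl}, the probability that $\bB_{i+1}$ is deficient at a prime dividing $D$ is at most $L\lambda^{-t}$.

For the other primes, fix $x_1,\ldots,x_m$. For $j>m$, the minor of $\bB_{i+1}$ on the columns $1,\ldots,m,j$ has the form $D(x_j-\xi_j)$ with a fixed $\xi_j\in\QQ$. The matrix $\bB_{i+1}$ is deficient at $p\nmid D$ if and only if $p$ divides all these $t$ minors. As $p>\lambda$, this happens for at most one point $(x_{m+1},\ldots,x_n)\in\Lambda^t$. If all $\xi_j$ lie in $\Lambda$, that point is $(\xi_{m+1},\ldots,\xi_n)$ for every $p$. If some $\xi_j$ does not, then $p$ must divide one of the $\lambda$ nonzero integers $D(x-\xi_j)$, $x\in\Lambda$, which leaves at most $\lambda L$ primes. In both cases at most $\lambda L$ points of $\Lambda^t$ cause a failure.

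Summing over the first row at which a failure occurs gives the bound
\[
\sum_{t\ge s+2}(\lambda+1)L\lambda^{-t}=\frac{\lambda+1}{\lambda-1}\cdot\frac L{\lambda^{s+1}}\le\frac{3L}{\lambda^{s+1}}.\qedhere
\]
\end{proof}

\begin{rem}
In \cite[Section 2.2]{CFLW} the union bound is taken over the prime divisors of an integer that itself depends on the new row. That step needs further justification, and we do not use it. In the proof above, the list of primes is fixed before the remaining entries are drawn.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Proposition~\ref{prop:large1} gives $0\le P_\lambda-P\le3L/\lambda^{s+1}$. Together with Proposition~\ref{prop:small1} this proves \eqref{eq:explicit}. For \eqref{eq:larges}, Lemma~\ref{lem:odl} yields
\[
1-P_\lambda\le\sum_{p\le\lambda}\sum_{t\ge s+2}\Bigl(\frac2{p+1}\Bigr)^t\le2\Bigl(\frac23\Bigr)^{s+1}+\sum_{j\ge2}\sum_{t\ge s+2}j^{-t}\le2\Bigl(\frac23\Bigr)^{s+1}+\frac1{2^s}.\qedhere
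\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

In this section all implied constants are absolute, and $c$ denotes a positive absolute constant that may change from line to line. Saying that $d$ is large means that it exceeds an absolute constant. Put $u=\lfloor d/100\rfloor$, so that
\begin{equation}\label{eq:binom}
\binom du\le(100e)^{d/100}\le e^{0.06d}.
\end{equation}
A vector is \emph{sparse} if it is nonzero and has at most $u$ nonzero coordinates. A group of vectors is \emph{spread} if it contains no sparse vector.

\subsection{A comparison inequality}

Let $\TT=\mathbb R/\ZZ$ and $\chi(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. For $\theta\in\TT$ and $\bw\in\TT^N$ put
\[
\psi(\theta)=1-\cos2\pi\theta,\qquad\phi(\theta)=\Bigl|\frac1\lambda\sum_{x\in\Lambda}\chi(x\theta)\Bigr|,\qquad\phi(\bw)=\prod_j\phi(w_j).
\]
For a finite subgroup $W\subset\TT^N$, a random vector $\by\in\ZZ^N$ and a fixed $\bm b\in\ZZ^N$, orthogonality of characters gives
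\begin{equation}\label{eq:fourier}
\Pr[(\by-\bm b)\cdot\bw=0\text{ for all }\bw\in W]=\frac1{|W|}\sum_{\bw\in W}\chi(-\bm b\cdot\bw)\,\EE\chi(\by\cdot\bw).
\end{equation}

\begin{lem}\label{lem:char}
For all $\theta\in\TT$ we have $\phi(\theta)\le(1+\lambda^2\psi(\theta)/8)^{-1/2}\le e^{-\psi(\theta)/8}$.
\end{lem}

\begin{proof}
We may take $v=\pi\theta\in(0,\pi/2]$. Then $\phi=|\sin\lambda v|/(\lambda\sin v)$ and $\psi=2\sin^2v$, so the first inequality reads $\phi^2+\frac14\sin^2\lambda v\le1$. If $\lambda v\ge\pi/2$, then $\lambda\sin v\ge\lambda\sin(\pi/2\lambda)\ge\sqrt2$, so $\phi^2\le1/2$. If $\lambda v<\pi/2$, then $\sin(\lambda v/2)\le(\lambda/2)\sin v$ gives $\phi\le\cos(\lambda v/2)$, while $\frac14\sin^2\lambda v\le\sin^2(\lambda v/2)$. The second inequality follows from $\lambda\ge2$ and from $1+\psi/2\ge e^{\psi/4}$ on $[0,2]$.
\end{proof}

The next lemma is a form of the level set argument of Hal\'asz \cite{Halasz}, which also underlies \cite{KKS,TV,Maples}.

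\begin{lem}\label{lem:compare}
Let $W\subset\TT^N$ be a finite subgroup, let $b_1,\ldots,b_N\ge0$, and put $\Psi(\bw)=\sum_jb_j\psi(w_j)$. Let $T\ge0$ satisfy $\sum_{j:w_j\ne0}b_j\ge T$ for every nonzero $\bw\in W$. Then for every integer $\ell\ge1$,
\[
\frac1{|W|}\sum_{\bw\in W}e^{-9\ell^2\Psi(\bw)}\le\frac1{|W|}+\frac1\ell\cdot\frac1{|W|}\sum_{\bw\in W}e^{-\Psi(\bw)}+e^{-T}.
\]
\end{lem}

\begin{proof}
Since $\psi(\theta)=\frac12|\chi(\theta)-1|^2$, the function $|\bw|:=\sqrt{\Psi(\bw)}$ is even and subadditive. Let $K(v)$ be the number of $\bw\in W$ with $\Psi(\bw)\le v$. We claim that
\begin{equation}\label{eq:level}
K(v/9\ell^2)-1\le K(v)/\ell\qquad(0<v\le T).
\end{equation}
Put $a=\sqrt v/3\ell$ and $S=\{\bw\in W:|\bw|\le a\}$. We may assume that $S$ contains some $\bw\ne\bm0$. The mean of $\Psi$ over the group generated by $\bw$ is $\sum_{j:w_j\ne0}b_j\ge v$. So the sequence $|j\bw|$, $j=0,1,\ldots$, starts at $0$, has steps of size at most $a$, and reaches $3\ell a$. Hence there are multiples $\bw_0,\ldots,\bw_{\ell-1}$ of $\bw$ with $3ja\le|\bw_j|<(3j+1)a$. Their mutual distances exceed $2a$. The $\ell$ sets $\bw_j+S$ are therefore disjoint, and $\Psi\le v$ on each of them. This proves \eqref{eq:level}. It follows that
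\[
\sum_{\bw\ne\bm0}e^{-9\ell^2\Psi(\bw)}=\int_0^\infty\bigl(K(v/9\ell^2)-1\bigr)e^{-v}\,dv\le\frac1\ell\int_0^\infty K(v)e^{-v}\,dv+|W|e^{-T},
\]
and the last integral equals $\sum_{\bw}e^{-\Psi(\bw)}$.
\end{proof}

Let $\mathcal S(b)$ be the law of the difference of two independent Poisson variables of mean $b/2$. A variable $y$ with this law has $\EE y^2=b$ and $\EE\chi(y\theta)=e^{-b\psi(\theta)}$. More generally, suppose that an integer variable $y$ has $\EE\chi(y\theta)=H(\psi(\theta))$, with $H$ nonnegative and convex on $[0,2]$. The mean of $\psi(j/p)$ over $j$ modulo a prime $p$ is $1$. So every residue class modulo $p$ has probability at most
\begin{equation}\label{eq:atom}
\frac1p\sum_{j=0}^{p-1}H(\psi(j/p))\le\frac{1+H(2)}2.
\end{equation}

We shall also eliminate the prescribed rows. Suppose that, after permuting columns, $\bA=(\bA'\mid\bA'')$, where $\bA'$ is square and invertible modulo $p$. Split $\bX=(\bX'\mid\bX'')$ in the same way, and put
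\begin{equation}\label{eq:schur}
\bM=\bX''-\bX'\bA'^{-1}\bA''.
\end{equation}
For $k=0$ this means $\bM=\bX$. The matrix $\bM$ has size $r\times d$. Its entries lie in the ring $\ZZ_{(p)}$ of rationals with denominator prime to $p$. A set of rows of $\bM$ is dependent modulo $p$ if and only if the same rows of $\bX$, together with the rows of $\bA$, are dependent modulo $p$. Given $\bX'$, the entries of $\bM$ are independent, and each is uniform on a translate of $\Lambda$.

\subsection[Small primes]{The case of $p\le z$}

\begin{prop}\label{prop:small2}
There is an absolute constant $c_1>0$ such that $|P_z-Z|=O(1/z)$ for $z=e^{c_1\sqrt d}$.
\end{prop}

\begin{proof}
Put $\ell=88$, $\beta=1/(72\ell^2)$ and $\gamma=(1+e^{-2\beta})/2<1$, and define $c_1$ by $c_1^2=\frac1{10}\ln(1/\gamma)$. We may assume that $d$ is large. We shall prove that
\begin{equation}\label{eq:delta}
\delta_i(q)=O(qe^{-cd})\qquad(q\in\mathcal Q_z,\ 1<q\le z^2).
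\end{equation}
Lemma~\ref{lem:sieve} with $Q=z$ then gives $|P_z-Z|=O(1/z+dz^4e^{-cd})=O(1/z)$. For $t\ge d/2$, the bound \eqref{eq:delta} follows from Lemma~\ref{lem:local}. So assume that $i>d/2$.

Let $W_i=\{\bw\in(\frac1q\ZZ/\ZZ)^n:\bB_i\bw=\bm0\}$. Then $|W_0|=q^d$. On $F_i$ we have $|W_i|=q^t$, and \eqref{eq:fourier} gives
\begin{equation}\label{eq:dev}
|f_i(q)-q^{-t}|\le q^{-t}\sum_{\bw\in W_i\setminus\{\bm0\}}\phi(\bw).
\end{equation}

\emph{Sparse vectors.} If $W_i$ is not spread, it contains a sparse vector of some prime order $p\mid q$. Form \eqref{eq:schur} for this $p$. A vector in the kernel of $\bA$ modulo $p$ is determined by its last $d$ coordinates. Hence some $u$ columns of the first $i$ rows of $\bM$ are dependent modulo $p$. By Lemma~\ref{lem:odl} and \eqref{eq:binom}, this has probability at most
\[
\binom du\sum_{j=0}^{u-1}(2/3)^{i-j}\le2e^{0.06d}(2/3)^{0.49d}\le2e^{-d/10}.
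\]
Let $\rho(\bw)=\Pr[\bx\cdot\bw=0]$, where $\bx$ is uniform on $\Lambda^n$. A vector $\bw\in W_0$ lies in $W_i$ with probability $\rho(\bw)^i$. The left side of \eqref{eq:dev} is at most $1$, so
\begin{equation}\label{eq:star}
\delta_i(q)\le2qe^{-d/10}+q^{-t}\sum\nolimits^*\phi(\bw)\rho(\bw)^i,
\end{equation}
where $\sum^*$ runs over the nonzero $\bw\in W_0$ that generate a spread group.

Let $\bw$ be such a vector, of order $q'$. Put $\tilde\rho(\bw)=\Pr[\by\cdot\bw=0]$, where $\by$ has independent $\mathcal S(\beta)$ coordinates. Apply \eqref{eq:fourier} and Lemmas~\ref{lem:char} and~\ref{lem:compare} to the group generated by $\bw$, with $b_j=\beta$ and $T=\beta d/100$. For large $d$ we have $e^{-T}\le1/(20z^2)\le1/(20q')$. Thus
\[
\rho(\bw)\le\frac{1.05}{q'}+\frac{\tilde\rho(\bw)}{88}\le\max\Bigl\{\frac{1.1}{q'},\frac{\tilde\rho(\bw)}4\Bigr\}.
\]
We bound the contributions of the two alternatives to \eqref{eq:star} separately.

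\emph{First alternative.} Fix $q'\mid q$ with $q'>1$. The elements of $W_0$ killed by $q'$ form a group of order $q'^d$. By \eqref{eq:fourier}, the mean of $\phi^2$ on this group is the probability that $\bx-\bx'$ lies in the row span of $\bA$ modulo $q'$, where $\bx'$ is an independent copy of $\bx$. Lemma~\ref{lem:odl}, applied at one prime dividing $q'$, bounds this by $(2/3)^d$. By the Cauchy--Schwarz inequality and $d-i=t$, the contribution of $q'$ is at most
\[
q^{-t}(1.1/q')^i\,q'^d(2/3)^{d/2}\le\bigl(1.1\sqrt{2/3}\bigr)^d\le0.9^d.
\]
There are at most $q$ values of $q'$.

\emph{Second alternative.} Append to $\bA$ another $i$ rows that are independent copies of $\by$. Let $k+i-\nu_p$ be the rank of the result modulo $p$. Counting its kernel modulo $q$ in two ways, we get
\[
q^{-t}\sum_{\bw\in W_0}\tilde\rho(\bw)^i=\EE\prod_{p\mid q}p^{\nu_p}\le\sum_{p\mid q}\EE q^{\nu_p}.
\]
If $\nu_p=\nu$, then some $\nu$ of the new rows lie in the span of all the other rows, and this span has codimension $t+\nu\ge\nu$. So $\Pr[\nu_p=\nu]\le\binom i\nu\gamma^{\nu^2}$ by \eqref{eq:atom} and Lemma~\ref{lem:odl}. Since $\ln q\le2c_1\sqrt d$,
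\[
\EE q^{\nu_p}\le2^i\max_\nu q^\nu\gamma^{\nu^2}\le2^i\exp\Bigl(\frac{\ln^2q}{4\ln(1/\gamma)}\Bigr)\le2^ie^{d/10}.
\]
The second alternative therefore contributes at most $q\,4^{-i}2^ie^{d/10}\le qe^{-d/5}$. This proves \eqref{eq:delta}.
\end{proof}

\subsection[Large primes]{The case of $p>z$}

\begin{prop}\label{prop:large2}
For every $z\ge\lambda$, the probability that $\bB$ is deficient at some prime $p>z$ is $O(d^2/z+L\lambda^{-cd})$.
\end{prop}

Adding rows to a deficient matrix leaves it deficient. So it suffices to treat $s=0$, and in this subsection $r=d-1$. For a subspace $V\subseteq\FF_p^r$ put
\[
\rho(V)=\max_{\bm b\in\FF_p^r}\Pr[\bx\in\bm b+V],
\]
where $\bx$ is uniform on $\Lambda^r$ and is read modulo $p$. We first construct the replacement vectors.

\begin{lem}\label{lem:y}
There is an absolute constant $c_2>0$ with the following property. Let $\ell=\lceil64\lambda^{1/4}\rceil$. There is an integer random variable $y$, depending only on $\lambda$, such that $\EE y^2\le\lambda^2$ and the following holds for every prime $p>\lambda$.
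\begin{enumerate}
\item[(a)] Each residue class modulo $p$ contains $y$ with probability at most $\lambda^{-c_2}$.
\item[(b)] Let $\by$ consist of $r$ independent copies of $y$. If $V\subsetneq\FF_p^r$ is a subspace and $V^\perp$ is spread, then
\[
\rho(V)\le\frac1p+\frac1\ell\Pr[\by\in V]+2\lambda^{-c_2d}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $a=\lambda^2/(72\ell^2)$, so that $a\ge c\lambda^{3/2}$. Draw a standard normal variable $\eta$, and then draw $y$ from $\mathcal S(a\eta^2/2)$. Since $\EE e^{-v\eta^2/2}=(1+v)^{-1/2}$ for $v\ge0$,
\[
\EE\chi(y\theta)=(1+a\psi(\theta))^{-1/2},\qquad\EE y^2=a/2\le\lambda^2.
\]

(a) The right side of \eqref{eq:atom} is at most $1-c$. On the left side, the proportion of $j$ with $j/p$ within $\lambda^{-1/2}$ of an integer is at most $3\lambda^{-1/2}$. For the other $j$ we have $\psi(j/p)\ge8/\lambda$. So the left side is $O(\lambda^{-1/4})$. The smaller of the two bounds is at most $\lambda^{-c}$.

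(b) Let $W=\frac1pV^\perp\subset\TT^r$, so that $|W|\ge p$. Let $\eta_1,\ldots,\eta_r$ be independent standard normal variables. Put $b_j=a\eta_j^2/2$ and $\Psi(\bw)=\sum_jb_j\psi(w_j)$. Lemma~\ref{lem:char} and the choice of $a$ give
\[
\phi(\bw)\le\EE e^{-9\ell^2\Psi(\bw)},\qquad\EE\chi(\by\cdot\bw)=\EE e^{-\Psi(\bw)}.
\]
Since $W$ is spread, Lemma~\ref{lem:compare} applies with $T$ the sum of the $u+1$ smallest $b_j$. Take expectations in that lemma and use \eqref{eq:fourier}. This yields
\[
\rho(V)\le\frac1p+\frac1\ell\Pr[\by\in V]+\EE e^{-T}.
\]
Put $\kappa=2^{-200}\lambda^{-1/2}$. We have $\Pr[|\eta_j|\le\kappa]\le\kappa$. So the probability that $|\eta_j|\le\kappa$ for at least $d/200$ indices is at most $2^d\kappa^{d/200}=\lambda^{-d/400}$. Outside this event, $u+1>d/100$ gives $T\ge a\kappa^2d/400\ge c\lambda^{1/2}d\ge cd\ln\lambda$. Hence $\EE e^{-T}\le2\lambda^{-cd}$.
\end{proof}

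For a matrix $\bN$ over $\ZZ_{(p)}$ with $r$ rows, let $V_p(\bN)\subseteq\FF_p^r$ be the span of its columns modulo $p$. The next lemma controls this span and the rational rank at the same time.

\begin{lem}\label{lem:exchange}
Let $\bN$ be an $r\times(r+1)$ matrix over $\ZZ_{(p)}$.
\begin{enumerate}
\item[(a)] Some column can be deleted without changing $V_p(\bN)$ or the rank over $\QQ$.
\item[(b)] Let $\by_1,\ldots,\by_h\in\ZZ^r$ reduce to linearly independent elements of $V_p(\bN)$. Then some $h$ columns can be replaced by $\by_1,\ldots,\by_h$ without changing $V_p(\bN)$ or lowering the rank over $\QQ$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Gamma$ be the $\ZZ_{(p)}$-module generated by the columns and the $\by_j$, where $h=0$ for part (a). It is free of some rank $\nu\le r$, and its image in $\FF_p^r$ is $V_p(\bN)$. The $\by_j$ are independent in $\Gamma/p\Gamma$, because their images in $\FF_p^r$ are independent. Extend them to a basis of $\Gamma/p\Gamma$ by $\nu-h$ columns of $\bN$. By Nakayama's lemma, these $\nu$ vectors generate $\Gamma$. At least $h+1$ columns are unused. Delete one of them for (a), and replace $h$ of them for (b).
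\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large2}]
For bounded $d$ the claim follows from Proposition~\ref{prop:large1} if $c$ is small enough. So let $d$ be large. Take $\ell$, $\by$ and $c_2$ from Lemma~\ref{lem:y}, and put
\[
h=\lfloor d/2\rfloor,\qquad\tau=\lambda^{-c_2d/4}\le\tfrac14.
\]
Call a proper subspace $V\subset\FF_p^r$ \emph{light} if $\rho(V)\le2/p+\tau$. Call it \emph{heavy} if it is not light and $V^\perp$ is spread.

\emph{Step 1: sparse relations.} Let $\mathcal E$ be the event that $\bA$ together with some $u$ rows of $\bX$ is deficient at a prime above $\lambda$. Proposition~\ref{prop:large1}, with $s+1$ replaced by $d-u$, and \eqref{eq:binom} give
\begin{equation}\label{eq:sparse}
\Pr[\mathcal E]\le e^{0.06d}\cdot3L\lambda^{-0.99d}\le3L\lambda^{-d/2}.
\end{equation}

\emph{Step 2: a short list of primes.} Choose a nonsingular $k\times k$ submatrix of $\bA$. It is invertible modulo all primes $p>z$ with at most $L$ exceptions. For each exception some other submatrix is invertible, because $\bA$ is primitive. So the primes above $z$ split into at most $L+1$ nonempty classes, each with a submatrix that is invertible modulo all of its members.

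Fix a class $\mathcal P$, its submatrix $\bA'$, and a prime $p_0\in\mathcal P$. Form $\bM$ as in \eqref{eq:schur} and condition on $\bX'$. The bounds in Steps 2--4 do not depend on $\bX'$. The columns of $\bM$ are now independent, and each lies in a given subspace $V\subseteq\FF_p^r$, $p\in\mathcal P$, with probability at most $\rho(V)$. For a matrix $\bN$ over $\ZZ[1/\det\bA']$ with $r$ rows, define
\[
\Bad(\bN)=\begin{cases}\{p\in\mathcal P:V_p(\bN)\ne\FF_p^r\}&\text{if $\bN$ has rank $r$ over }\QQ,\\ \{p_0\}&\text{otherwise.}\end{cases}
\]
In both cases $V_p(\bN)$ is proper for every $p\in\Bad(\bN)$. Suppose that $\bB$ is deficient at a prime in $\mathcal P$ and that $\mathcal E$ fails. Then $\Bad(\bM)$ contains a prime $p$, and $V_p(\bM)^\perp$ is spread. So $V_p(\bM)$ is light or heavy.

Let $\by_1,\ldots,\by_h$ be independent copies of $\by$, independent of $\bX$. For a set $I$ of $h$ column indices, let $\bM^I$ be $\bM$ with these columns replaced, in order, by $\by_1,\ldots,\by_h$. Let $\bM_{-j}$ be $\bM$ with column $j$ deleted. We claim that
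\begin{equation}\label{eq:count}
\EE|\Bad(\bM^I)|\le2L,\qquad\EE|\Bad(\bM_{-j})|\le2L.
\end{equation}
Let $\bB^I$ be $\bB$ with the corresponding columns replaced by $\binom{\bm0}{\by_1},\ldots,\binom{\bm0}{\by_h}$. Any $r\times r$ minor of $\bM^I$, multiplied by $\det\bA'$, is a minor of the integer matrix $\bB^I$. If $\bM^I$ has rank $r$, all primes in $\Bad(\bM^I)$ divide one such nonzero minor. So Hadamard's inequality gives, in both cases,
\[
|\Bad(\bM^I)|\le1+\sum_{\bm v}\log_\lambda\max\{1,\norm{\bm v}_2\},
\]
where $\bm v$ runs over the $n$ columns of $\bB^I$. An old column contributes at most $L/n$. By Jensen's inequality, a new column contributes at most $\frac12\log_\lambda(1+r\lambda^2)\le L/n$ in expectation. This proves the first bound in \eqref{eq:count}. The second is proved in the same way, with no new columns.

\emph{Step 3: light subspaces.} First let $p\le1/\tau$, so that a light subspace has $\rho(V)\le3/p$. If $V_p(\bM)$ is proper, its dimension is at most $d-2$. Then it is spanned by some $d-2$ columns, and the other two lie in it. Conditioning on the $d-2$ columns shows that
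\begin{equation}\label{eq:light1}
\Pr[V_p(\bM)\text{ is light}]\le\binom d2\frac9{p^2}.
\end{equation}

Next let $p>1/\tau$, so that a light subspace has $\rho(V)\le3\tau$. If $p\in\Bad(\bM)$, Lemma~\ref{lem:exchange}(a) gives an index $j$ with $p\in\Bad(\bM_{-j})$ and $V_p(\bM_{-j})=V_p(\bM)$. Column $j$ lies in this subspace. For fixed $j$, column $j$ is independent of $\bM_{-j}$. So \eqref{eq:count} gives
\begin{equation}\label{eq:light2}
\Pr[V_p(\bM)\text{ is light for some }p\in\Bad(\bM),\ p>1/\tau]\le d\cdot2L\cdot3\tau.
\end{equation}

\emph{Step 4: heavy subspaces.} Fix $p\in\mathcal P$ and a heavy subspace $V\subset\FF_p^r$. Since $2\lambda^{-c_2d}=2\tau^4\le\tau/2$, Lemma~\ref{lem:y}(b) gives
\[
\Pr[\by\in V]\ge\ell\rho(V)/2\ge\tau.
\]
The span of fewer than $h$ vectors in $\FF_p^r$ has codimension at least $d/2$. By Lemmas~\ref{lem:odl} and~\ref{lem:y}(a), it contains $\by$ with probability at most $\tau^2\le\frac12\Pr[\by\in V]$. Hence, with probability at least $(\ell\rho(V)/4)^h$, the vectors $\by_1,\ldots,\by_h$ reduce to independent elements of $V$.

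Write $E_{p,V}(\bN)$ for the event that $p\in\Bad(\bN)$ and $V_p(\bN)=V$. Suppose that $E_{p,V}(\bM)$ holds and that the $\by_j$ reduce to independent elements of $V$. Take $I$ from Lemma~\ref{lem:exchange}(b), so that $V_p(\bM^I)=V$. If $\bM^I$ has rank $r$ over $\QQ$, then $p\in\Bad(\bM^I)$ because $V$ is proper. Otherwise $\bM$ also has rank less than $r$, so $p=p_0\in\Bad(\bM^I)$. Thus $E_{p,V}(\bM^I)$ holds, and the $h$ removed columns lie in $V$. For fixed $I$, the removed columns are independent of $\bM^I$. A union bound over $I$ gives
\[
\Pr[E_{p,V}(\bM)]\Bigl(\frac{\ell\rho(V)}4\Bigr)^h\le\sum_{|I|=h}\rho(V)^h\Pr[E_{p,V}(\bM^I)].
\]
Cancel $\rho(V)^h$, and sum over all $p\in\mathcal P$ and all heavy $V$. For a given matrix $\bN$, the event $E_{p,V}(\bN)$ holds for at most $|\Bad(\bN)|$ pairs $(p,V)$. Therefore \eqref{eq:count} yields
\begin{equation}\label{eq:heavy}
\Pr[V_p(\bM)\text{ is heavy for some }p\in\Bad(\bM)]\le2^d(4/\ell)^h\cdot2L\le2L\lambda^{-h/4}.
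\end{equation}

\emph{Step 5: summation.} Average over $\bX'$, add \eqref{eq:light1}, \eqref{eq:light2} and \eqref{eq:heavy} over the classes, and add \eqref{eq:sparse}. The probability in the proposition is at most
\[
\frac{9d^2}2\sum_{p>z}\frac1{p^2}+(L+1)\bigl(6dL\tau+2L\lambda^{-h/4}\bigr)+3L\lambda^{-d/2}=O\Bigl(\frac{d^2}z+(L\lambda^{-cd})^2\Bigr).
\]
If $L\lambda^{-cd}\le1$, this implies the claim. Otherwise the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z=\max\{\lambda,e^{c_1\sqrt d}\}$. By Proposition~\ref{prop:small1} or Proposition~\ref{prop:small2}, we have $|P_z-Z|=O(z^{-2/3})$. Since $d^2=O(z^{1/3})$, the better of Propositions~\ref{prop:large1} and~\ref{prop:large2} gives
\[
0\le P_z-P=O\bigl(z^{-2/3}+L\lambda^{-\max\{s+1,\,cd\}}\bigr).
\]
As $z^{-2/3}=\min\{\lambda^{-2/3},e^{-2c_1\sqrt d/3}\}$, this proves \eqref{eq:main}.
\end{proof}

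\section{Unimodular matrix completion}\label{sec:umc}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
In case (a) we have $L\le3n/2$, so \eqref{eq:explicit} gives $P\ge0.4357-0.07-0.09>1/4$. In case (b) we have $L\le n^2\le2^{cd/2}$ if $C_0$ is large, where $c$ is the constant of Theorem~\ref{thm:main}. Moreover $d\ge C_0\log2$. So the right side of \eqref{eq:main} is less than $0.005$ if $C_0$ is large enough.
\end{proof}

We follow the scheme of \cite[Section 3]{CFLW} and use two Las Vegas algorithms of Storjohann. Each takes a nonsingular $\bN\in\ZZ^{n\times n}$ and uses an expected number of $O(n^{\omega+\varepsilon}\log^{1+\varepsilon}(2\norm{\bN}))$ bit operations. The first computes $\det\bN$ \cite{Storjohann}. The second is determinant reduction \cite[Section 13.2]{Storjohann}, in the transposed form of \cite[Proposition 2 and Corollary 1]{CFLW}. It replaces the last row of $\bN$ by a row of norm $O(n^2\norm{\bN})$. The result is nonsingular, and it is unimodular if the first $n-1$ rows are primitive.

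\begin{proof}[Proof of Corollary~\ref{cor:umc}]
Put $\lambda=\max\{2,\norm{\bA}\}$ if $n-k\ge C_0\log n$, and $\lambda=\max\{\norm{\bA},50n,1000\}$ otherwise. Repeat the following round until it returns a matrix.
\begin{enumerate}
\item Extend $\bA$ to an $n\times n$ matrix $\bN$ with independent entries uniform on $\Lambda$.
\item If $\bN$ is singular modulo $2$, start a new round.
\item Apply determinant reduction to $\bN$, and return the result if its determinant is $\pm1$.
\end{enumerate}
By Corollary~\ref{cor:const} with $s=0$, the first $n-1$ rows of $\bN$ are primitive with probability at least $1/4$. Given this, $\bN$ is nonsingular modulo $2$ with probability at least $1/3$, by Lemma~\ref{lem:odl}. So the expected number of rounds is at most $12$. Each round has the stated expected cost, and the output has norm $O(n^2\lambda)$.
\end{proof}

\section{Examples and discussions}\label{sec:ex}

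\subsection{The case of large entries}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Let $N=\lambda^{d+1}$. Assign distinct primes $p_{\bx}>\lambda$ to the nonzero vectors $\bx\in\Lambda^{d+1}$. They can be chosen among the first $2N$ primes, so $\log p_{\bx}=O(\log N)$ by Chebyshev's estimate. The Chinese remainder theorem gives $\bm a\in\ZZ^{d+1}$ with $\bm a\equiv\bx\pmod{p_{\bx}}$ for all these $\bx$, and with $\log\norm{\bm a}=O(N\log N)$. Divide $\bm a$ by the greatest common divisor of its entries. Then $\bm a$ is primitive, and each nonzero $\bx$ is still a multiple of $\bm a$ modulo $p_{\bx}$.

Let $\bA$ be block diagonal with blocks $\bm I_{k-1}$ and $\bm a$. Consider any row in $\Lambda^n$, and let $\bx$ consist of its last $d+1$ entries. If $\bx=\bm0$, the row lies in the row span of $\bA$. Otherwise it lies in that span modulo $p_{\bx}$. So the first appended row already destroys primitivity.
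\end{proof}

\subsection{The case of large dimension}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let $p_1,\ldots,p_T$ be the first $T$ odd primes. Put $\Pi=\prod_ip_i$ and $N=\sum_ip_i$. Index the unit vectors of $\ZZ^N$ as $\bm e_{i,j}$ with $1\le j\le p_i$, and put $\bm f_i=\sum_j(-1)^j\bm e_{i,j}$. Let $\bA_0\in\{0,\pm1\}^{(N-1)\times N}$ have the rows
\[
\bm e_{i,j}+\bm e_{i,j+1}\quad(1\le i\le T,\ 1\le j<p_i),\qquad\bm f_i-\bm f_{i+1}\quad(1\le i<T).
\]
The map $\bx\mapsto(\bx\cdot\bm f_i)_i$ identifies the quotient of $\ZZ^N$ by the rows of the first kind with $\ZZ^T$. The rows of the second kind become $p_i\bm e_i-p_{i+1}\bm e_{i+1}$. These form a primitive matrix, since its maximal minors are $\pm\Pi/p_i$. Hence $\bA_0$ is primitive, and its row lattice is the kernel of the surjection
\[
\sigma:\ZZ^N\to\ZZ,\qquad\sigma(\bx)=\sum_i\frac\Pi{p_i}\,\bx\cdot\bm f_i.
\]
Let $n=2N$, and let $\bA$ be block diagonal with two copies of $\bA_0$. Appending a row $(\bx,\bx')$ gives a primitive matrix if and only if $\sigma(\bx)$ and $\sigma(\bx')$ are coprime. This fails if $\bx\cdot\bm f_i=\bx'\cdot\bm f_i=0$ for some $i$, because then $p_i$ divides both numbers. These $T$ events are independent.

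We have $\bx\cdot\bm f_i=S-S'-x_{i,p_i}$, where $S$ and $S'$ are independent sums of $(p_i-1)/2$ entries each. By Chebyshev's inequality, $S$ lies with probability at least $1/2$ in a fixed set of $O(\lambda\sqrt{p_i})$ integers. So $\Pr[S=S']\ge c/(\lambda\sqrt{p_i})$ for an absolute $c>0$, by the Cauchy--Schwarz inequality. Also $\Pr[x_{i,p_i}=0]=1/\lambda$. Therefore
\[
P\le\prod_{i=1}^T\Bigl(1-\frac{c^2}{\lambda^4p_i}\Bigr).
\]
This tends to $0$ as $T\to\infty$, since $\sum_p1/p$ diverges.
\end{proof}

\subsection{Discussion}

The experiments in \cite[Section 4]{CFLW} use $\lambda\ge10^5$, $n\le36$ and $\norm{\bA}\le\lambda$. In this range \eqref{eq:explicit} gives $|P-Z|<0.005$ for every primitive $\bA$ and every $s$. As $d\to\infty$, the values of $Z$ for $s=0,1,2$ tend to about $0.4358$, $0.7168$ and $0.8616$. These agree with the frequencies reported there for the three open cases.

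Two questions remain. First, we do not know whether $e^{-c\sqrt d}$ in \eqref{eq:main} can be replaced by $e^{-cd}$. The square root enters only through the bound on $\EE q^{\nu_p}$ in Proposition~\ref{prop:small2}. Second, suppose that $\lambda$ and $s$ are fixed and that $\norm{\bA}\le\lambda$. Then $d\ge C_0\log n$ guarantees a constant lower bound on $P$, while $d=2$ does not. We do not know the least rate of growth of $d$ that is sufficient.

\end{document}
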